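# A LOWER BOUND ON THE ERROR GROWTH OF SYMMETRIC SECANT UPDATES WITH BAND OR STENCIL SPARSITY

Claude

*Autonomous unpublished manuscript*

## Abstract

When a secant update is applied to a quadratic function of $n$ variables along an arbitrary sequence of steps, the spectral norm of the error in the Hessian approximation may grow. A least change update which preserves only symmetry allows no growth, and one which preserves only a tridiagonal pattern allows at most a factor $\sqrt3$. For the update which preserves both, the standard estimate is $\sqrt n$.

We show that this factor is not the result of a poor choice of weights. Consider any update of symmetric tridiagonal matrices which uses only the current matrix and secant pair, satisfies the secant equation, leaves alone a matrix that already satisfies it, and is differentiable in the matrix at the Hessian. Its worst-case growth over all sequences of steps is at least $\sqrt{n-4}$. The same holds for least change updates in any fixed strictly convex norm, and for truncated iterated projections. We extend the bound to band matrices, to standard grid stencils, and to every unitarily invariant norm of the error. For a fixed bandwidth or stencil, the unweighted update of Marwil and Toint has asymptotically the least growth among these updates, in all these norms at once.

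## 1. Introduction

Quasi-Newton methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

maintain a matrix $A$ in place of the Hessian of $f$. After a step $s$ which changes the gradient by $y$, they form a new matrix

$$A_+=U(A,s,y), \tag{1.2}$$

normally one with $A_+s=y$. For large problems one would like $A$ and $A_+$ to lie in the space $\mathcal S$ of symmetric matrices with the sparsity pattern of the Hessian.

Dennis and Schnabel [1] derived the principal updates from a single principle: choose the admissible $A_+$ nearest to $A$. In the Frobenius norm, symmetry alone gives the PSB update of Powell [10], sparsity alone gives the update of Schubert [13], and the two together give the update of Marwil [8] and Toint [18]. In the dense case, weighted norms give the DFP and BFGS updates. Two matters are left open in [1]. One is to combine general weights with sparsity. The other is whether the Marwil–Toint update is any better than a single round of the iterated projections whose limit it is.

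Many sparse symmetric updates have been constructed since. Toint gave sparse versions of arbitrary dense formulas [19] and a nondiagonally weighted update [20]. Fletcher [4] gave a sparse analogue of BFGS. Steihaug [16,17] proved that truncated versions of the Marwil–Toint update remain locally superlinearly convergent. On the negative side, Sorensen [15] showed that sparsity, positive definiteness and the secant equation can be in serious conflict in a single update.

The convergence theory of least change updates [2] controls the error in a Frobenius norm. What governs the quality of a step, however, is the spectral norm, and an error of size $\delta$ in every diagonal entry has Frobenius norm $\delta\sqrt n$. On a convex quadratic with Hessian $H$, the dense updates do not pay this factor. For example, DFP and BFGS preserve the inequalities

$$(1-\delta)H\preceq A\preceq(1+\delta)H. \tag{1.3}$$

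This property goes back to Fletcher [3] and is basic to recent rate estimates [11].

In this paper we prove that on band and stencil patterns the factor $\sqrt n$ is unavoidable for two broad classes of updates (1.2). The first is defined by a differentiability condition, and the second consists of the least change updates in strictly convex norms. The bound concerns worst-case sequences of steps on a quadratic, and it holds even for $H=I$ and arbitrarily small errors. We know of no earlier lower bound, growing with $n$, which applies to all such updates.

In section 2 we define the growth factor and the two classes, and record the upper bounds. In section 3 we prove two geometric lemmas, starting from the Blaschke–Kakutani characterization of Euclidean norms. In section 4 we use them to derive the lower bound. The idea is that bounded growth forces a Euclidean structure on each row, and that symmetry joins the structures of neighboring rows into one. In section 5 we return to the questions of [1], exhibit a quasi-Newton iteration which breaks down because of this growth, and discuss ways of avoiding it.

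Components are written $s^j$ and $E^{ij}$, and $e_j$ is the $j$th unit vector. We use $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes an arbitrary fixed unitarily invariant matrix norm. The set of columns allowed in row $i$ is $N(i)$. We assume that $i\in N(i)$, and that $j\in N(i)$ implies $i\in N(j)$.

## 2. Measuring the growth of the error

Fix a Hessian $H\in\mathcal S$, so that $y=Hs$. The error $E=A-H$ is transformed by

$$\Phi_s(E)=U(H+E,s,Hs)-H,$$

and $A$ satisfies the secant equation exactly when $E$ lies in

$$K(s)=\{E\in\mathcal S: Es=0\}.$$

We define the *growth factor* of $U$ at $H$ by

$$\Gamma=\sup_{k\ge0}\ \sup_{s_1,\dots,s_k}\ \limsup_{E\to0}\ \frac{\|\Phi_{s_k}\circ\cdots\circ\Phi_{s_1}(E)\|}{\|E\|}. \tag{2.1}$$

Here the steps range over vectors with no zero component. Allowing other steps, or errors which are not small, could only increase $\Gamma$.

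We consider two classes of updates.

**(D)** For each $s$, the map $\Phi_s$ is defined near $0$, takes values in $\mathcal S$, fixes $0$, and has a derivative $T_s$ at $0$ whose space of fixed points is exactly $K(s)$.

**(L)** $A_+$ is the point of $\{M\in\mathcal S:Ms=y\}$ nearest to $A$ in a fixed strictly convex norm on $\mathcal S$.

Condition (D) asks for no continuity in $s$. It holds whenever $U$ is differentiable in $A$ at $H$, satisfies the secant equation, and returns $A$ when $As=y$, for then $T_s$ is a projection onto $K(s)$. The last requirement only says that an exact Hessian is not spoiled.

In particular, (D) includes the least change update in any inner product which depends arbitrarily on $s$ and $y$ and continuously on $A$. Indeed, in that case $\Phi_s(E)=\Pi(H+E)E$, where $\Pi(A)$ is a projection onto $K(s)$ depending continuously on $A$. For positive definite $H$, it also includes the projected DFP and BFGS formulas of [19] and, by the implicit function theorem, the update of [4].

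By a *truncated update* we mean a fixed positive number of rounds, each consisting of Schubert's update followed by symmetrization. It need not satisfy the secant equation. It nevertheless belongs to (D), because a product of orthogonal projections fixes only what each factor fixes.

For $1\le m\le n$ and $d\in\mathbb R^m$, put $g(d)=\|\operatorname{diag}(d,0,\dots,0)\|$ and

$$\rho_m=\frac{\max\{g(d):d\in\mathbb R^m,\ \|d\|_2=1\}}{\min\{g(d):d\in\mathbb R^m,\ \|d\|_2=1\}}. \tag{2.2}$$

For the spectral norm $\rho_m=\sqrt m$, and for the Schatten $p$-norm $\rho_m=m^{|1/2-1/p|}$. The following upper bounds are routine consequences of the least change property.

**Lemma 2.1:** The PSB update has $\Gamma=1$. Schubert's update, on a pattern with at most $q$ entries per row, increases the spectral norm of the error by at most a factor $\sqrt q$ over any sequence of steps. The Marwil–Toint update and the truncated updates have $\Gamma\le\rho_n$.

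**Proof:** For PSB, $\Phi_s(E)=PEP$ with $P=I-ss^T/s^Ts$.

Schubert's update projects each row of the error orthogonally, so every row of every later error $E_k$ has length at most $\|E_0\|_2$. Hence

$$\|E_kx\|_2^2\le\|E_0\|_2^2\sum_i\sum_{j\in N(i)}(x^j)^2\le q\,\|E_0\|_2^2\,\|x\|_2^2.$$

The remaining updates act on the error by products of orthogonal projections. They do not increase $\|E\|_F$, and (2.2) gives the bound. ∎

Our lower bound will be $\rho_m$, with $m$ close to $n$. The next lemma shows how little is lost.

**Lemma 2.2:** $\rho_n\le(n/m)\rho_m$.

**Proof:** Let $\beta$ and $\alpha$ be the maximum and minimum in (2.2). Let $d\in\mathbb R^n$ be a unit vector. For each set $J$ of $m$ indices, let $d_J$ agree with $d$ on $J$ and vanish elsewhere. The average of $d_J$ is $(m/n)d$, and the average of $\|d_J\|_2^2$ is $m/n$. Thus $g(d)\le\beta\sqrt{n/m}$. Also $g(d)\ge\max_J g(d_J)\ge\alpha\sqrt{m/n}$. ∎

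## 3. Recovering an inner product from projections

All spaces in this section are real and finite dimensional, and hyperplanes pass through the origin. We use the following classical result; see [7], and [6] for a modern account.

**Blaschke–Kakutani theorem:** If every plane in a three-dimensional normed space is the range of a linear projection of norm one, then the norm is Euclidean.

The same conclusion holds for hyperplanes in any dimension at least three. Indeed, every three-dimensional quotient inherits the hypothesis, so every three-dimensional subspace of the dual is Euclidean, and the dual norm obeys the parallelogram law.

The two lemmas below belong to a familiar circle of ideas, and we do not claim them as new. The first relates shadow boundaries to bodies of revolution; compare [9]. Versions of the second occur in [14,21]. We give proofs because our norms need not be smooth or strictly convex.

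**Lemma 3.1:** Let $(V,\nu)$ be a normed space and $Z$ a subspace of codimension $r\ge3$. Suppose that every hyperplane containing $Z$ is the range of a linear projection of norm one. Then there are a complement $R$ of $Z$ and an inner product on $R$ such that $Q\oplus I_Z$ is an isometry of $V$ for every orthogonal map $Q$ of $R$.

**Proof:** Choose one such projection for each hyperplane. These projections fix $Z$ pointwise, so they induce projections of norm one onto all hyperplanes of $V/Z$. The quotient norm is therefore Euclidean, and the induced projections are orthogonal.

Write $V=\mathbb R^r\oplus Z$, so that $(a,z)$ has quotient norm $\|a\|_2$. For $h\ne0$, the kernel of the projection onto $h^\perp\oplus Z$ is spanned by a vector $(h,\zeta(h))$. Put $\zeta(0)=0$. If $h\perp a$, then $\nu((a,z)+\lambda(h,\zeta(h)))\ge\nu(a,z)$ for all real $\lambda$. Thus, wherever $\nu$ is differentiable,

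$$\partial_a\nu(a,z)\,h+\partial_z\nu(a,z)\,\zeta(h)=0\qquad\text{for all }h\perp a. \tag{3.1}$$

Call $a\neq0$ *good* if $\nu$ is differentiable at $(a,z)$ for almost every $z$. By the theorems of Rademacher and Fubini, almost every $a$ is good. For good $a$, the functionals $\partial_z\nu(a,z)$ at these points span $Z^*$. Otherwise the Lipschitz function $\nu(a,\cdot)$ would have zero derivative almost everywhere in some nonzero direction, and would be constant along a line, which is impossible for a norm. It follows from (3.1) that $\zeta$ is linear on $a^\perp$.

Fix linearly independent good vectors $a_1,a_2$. There is a linear map $\Lambda:\mathbb R^r\to Z$ which agrees with $\zeta$ on $a_1^\perp$ and on $a_2^\perp$. If $a$ is good and lies outside the span of $a_1,a_2$, then $a^\perp\cap a_1^\perp$ and $a^\perp\cap a_2^\perp$ are distinct hyperplanes of $a^\perp$. They span $a^\perp$, so $\zeta=\Lambda$ on $a^\perp$. Since $r\ge3$, this holds for almost every $a$.

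Put $\tilde\nu(a,z)=\nu(a,z+\Lambda a)$. By (3.1), for each skew matrix $\Omega$ the derivative of $\tilde\nu$ along the vector field $(\Omega a,0)$ vanishes almost everywhere. The flow of this field preserves measure, so by Fubini's theorem the Lipschitz function $\tilde\nu$ is constant on almost every orbit. By continuity it is constant on every orbit. Hence $\tilde\nu(a,z)$ depends on $a$ only through $\|a\|_2$. Take $R=\{(a,\Lambda a):a\in\mathbb R^r\}$. ∎

The linear isometries of a normed space form a compact Lie group. By averaging, there is an inner product which they all preserve. Fix one, and call a subspace $W$ *round* if every orthogonal map which fixes $W^\perp$ pointwise is an isometry.

**Lemma 3.2:** If $W$ and $W'$ are round, $\dim W\ge2$, and $W'$ is not orthogonal to $W$, then $W+W'$ is round.

**Proof:** The space $W'$ is spanned by vectors not orthogonal to $W$, and we adjoin them one at a time. So it suffices to show that $W_1=W+\mathbb Rv$ is round when $v\notin W\cup W^\perp$ and the reflection $\sigma$ along $v$ is an isometry.

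The space $\sigma W$ is round. It differs from $W$, because $\sigma x\notin W$ when $x\in W$ and $\langle x,v\rangle\ne0$. Both are hyperplanes of $W_1$, which has dimension at least three. Choose $0\ne p\in W\cap\sigma W$ and $q\in\sigma W\setminus W$, and write $q=q_0+w$ with $q_0\in W$ and $0\ne w\perp W$.

Let $p\wedge q$ denote the skew map $x\mapsto\langle q,x\rangle p-\langle p,x\rangle q$. The Lie algebra of the isometry group contains $p\wedge q$ and $p\wedge q_0$, hence $p\wedge w$. Conjugating by orthogonal maps of $W$ shows that it contains $x\wedge w$ for all $x\in W$. Together with the skew maps of $W$, these span the skew maps of $W_1$. So all rotations of $W_1$ are isometries, and with $\sigma$ they generate its orthogonal group. ∎

## 4. Deriving the lower bound

Let $\ell(i)=\min N(i)$ and $u(i)=\max N(i)$. For a set $C$ of indices put $N(C)=\bigcup_{i\in C}N(i)$. We call a nonempty set $C$ a *core* of the pattern if the following conditions hold.

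- **(C1)** The graph on $C$ which joins $i$ to $j$ when $j\in N(i)$ is connected.
- **(C2)** On $C$ we have $\ell(i)<i<u(i)$, and both $\ell$ and $u$ are strictly increasing.
- **(C3)** For each $j\notin C$, the set $N(j)$ is not contained in $N(C)$.

The usual patterns have large cores. For the full band $|i-j|\le b$, with $b\ge1$ and $n\ge2b+3$, the set $\{b+2,\dots,n-b-1\}$ is a core. Here $N(C)=\{2,\dots,n-1\}$, and every other row contains column $1$ or column $n$.

By a *standard stencil* we mean a fixed symmetric set of offsets in $\{-1,0,1\}^D$ containing $0$ and the coordinate directions. The 5-, 7-, 9- and 27-point stencils are examples. On the grid $\{1,\dots,p\}^D$ with $p\ge5$, numbered lexicographically, $\{3,\dots,p-2\}^D$ is a core. Indeed, $\ell(i)-i$ and $u(i)-i$ are constant on it, none of its rows contains a boundary point of the grid, and every other row contains one.

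Fix a core $C=\{i_1<\dots<i_m\}$. For $j\notin C$ let $c(j)=\min(N(j)\setminus N(C))$. For $1\le t\le m$, let $V_t$ be the space of $E\in\mathcal S$ such that

$$E^{j,c(j)}=0\ \ (j\notin C),\qquad E^{j,\ell(j)}=0\ \ (j\in C,\ j<i_t),\qquad E^{j,u(j)}=0\ \ (j\in C,\ j>i_t). \tag{4.1}$$

These $n-1$ positions are distinct as unordered pairs, and none involves $i_t$. Those of the second kind have larger index $j<i_t$, and those of the third kind have smaller index $j>i_t$. Those of the first kind have no index in $C$. Finally, if $c(j)=j'$ and $c(j')=j$, then both indices lie outside $N(C)$, so $j'\le j\le j'$.

Let $Z_t$ be the subspace of $V_t$ on which row $i_t$ vanishes. Its codimension in $V_t$ is $|N(i_t)|\ge3$. The hyperplanes of $V_t$ which contain $Z_t$ are

$$K_{t,h}=\Big\{E\in V_t:\sum_{j\in N(i_t)}E^{i_t j}h^j=0\Big\},\qquad 0\ne h\in\mathbb R^{N(i_t)}.$$

We first show that each of them is a limit of secant constraints. Convergence of subspaces means convergence of their orthogonal projectors.

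**Lemma 4.1:** Let $o$ be the least index outside $N(C)$. Then $Ee_o=0$ for all $E\in V_t$. For each $t$ and $h$ there are steps $s(\epsilon)$ with no zero component such that, as $\epsilon\downarrow0$,

$$K(s(\epsilon))\to K_{t,h}\qquad\text{and}\qquad s(\epsilon)/\|s(\epsilon)\|_2\to e_o.$$

**Proof:** The index $o$ exists by (C3), since $1\notin C$. If $j\in N(o)$, then $j\notin C$ and $c(j)=o$. This proves the first claim.

Write $i=i_t$. Let $\pi(j)$ be the distance from $j$ to the interval $[\ell(i),u(i)]$, so that $\pi(j)<n$. Put

$$s(\epsilon)^j=\begin{cases}h^j+\epsilon,&j\in N(i),\\ \epsilon^{-\pi(j)},&j\in N(C)\setminus N(i),\\ \epsilon^{-(2n-j)},&j\notin N(C).\end{cases}$$

For small $\epsilon$ no component is zero, and component $o$ dominates all the others.

Among the components indexed by $N(j)$, the dominant one is $c(j)$ if $j\notin C$. If $j\in C$ and $j<i$, it is $\ell(j)$, because $\ell(j)<\ell(i)$ and $u(j)<u(i)$. If $j\in C$ and $j>i$, it is likewise $u(j)$.

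For $j\ne i$, divide equation $j$ of $Es(\epsilon)=0$ by its dominant component. These equations then tend to (4.1), and equation $i$ tends to $\sum_jE^{ij}h^j=0$. The $n$ limiting equations are linearly independent, so the solution spaces converge. ∎

Suppose that a linear projection $P_{t,h}$ of $V_t$ onto $K_{t,h}$ is given for each $t$ and $h$. A *chain from $V_{t_1}$* is a product

$$P_{t_k,h_k}\cdots P_{t_1,h_1}\qquad\text{with }K_{t_j,h_j}\subset V_{t_{j+1}}\text{ for }j<k,$$

or the identity on $V_{t_1}$. Let $\gamma$ be the supremum of $\|PE\|/\|E\|$ over all $t$, all chains $P$ from $V_t$, and all nonzero $E\in V_t$. The next lemma reduces both classes of updates to this setting.

**Lemma 4.2:** If $U$ belongs to (L), or belongs to (D) and has $\Gamma<\infty$, then the $P_{t,h}$ can be chosen so that $\gamma\le\Gamma$. In case (L), each chain is a pointwise limit of compositions of the maps $\Phi_{s(\epsilon)}$, with the steps of Lemma 4.1.

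**Proof:** In case (D), the chain rule shows that every product of maps $T_s$ has operator norm at most $\Gamma$. The closed convex hull $\mathcal T$ of these products is compact, is closed under multiplication, and obeys the same bound.

Since $T_s$ has bounded powers, the averages $k^{-1}\sum_{j<k}T_s^j$ converge to a projection $\Pi_s\in\mathcal T$ onto its fixed space $K(s)$. By Lemma 4.1, any limit point of $\Pi_{s(\epsilon)}$ is a projection onto $K_{t,h}$, and it lies in $\mathcal T$. Let $P_{t,h}$ be its restriction to $V_t$. Every chain is then the restriction of an element of $\mathcal T$.

In case (L), $\Phi_s$ is the nearest point map onto $K(s)$. It is homogeneous, so the limit superior in (2.1) is a supremum over $E\ne0$. Let $P_{t,h}$ be the nearest point map onto $K_{t,h}$, restricted to $V_t$. Fix $B\in V_t\setminus K_{t,h}$. For $M\in K_{t,h}$ we have $P_{t,h}(M+\lambda B)=M+\lambda P_{t,h}B$, so $P_{t,h}$ is linear.

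If $E_\epsilon\to E\in V_t$, then $\Phi_{s(\epsilon)}(E_\epsilon)$ is bounded, and each of its limit points is a point of $K_{t,h}$ nearest to $E$. By strict convexity it converges to $P_{t,h}E$. Induction on the length of the chain proves the last claim, and with it $\gamma\le\Gamma$. ∎

We now come to the main step.

**Lemma 4.3:** For every choice of the projections $P_{t,h}$, we have $\gamma\ge\rho_m$.

**Proof:** We may assume $\gamma<\infty$.

*Step 1: norms in which the projections are contractions.* Following a device of Rota and Strang [12], define

$$\nu_t(E)=\sup\{\|PE\|:P\text{ is a chain from }V_t\},\qquad E\in V_t.$$

This is a norm, and

$$\|E\|\le\nu_t(E)\le\gamma\|E\|. \tag{4.2}$$

From the definition of a chain,

$$\nu_{t'}(P_{t,h}E)\le\nu_t(E)\qquad\text{whenever }K_{t,h}\subset V_{t'}. \tag{4.3}$$

Taking $t'=t$, we see that Lemma 3.1 applies to $(V_t,\nu_t)$ and $Z_t$. Let $R_t$ be the complement which it provides.

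For $0\le t\le m$, let $L_t$ be the space of $E\in\mathcal S$ such that $E^{j,c(j)}=0$ for $j\notin C$, $E^{j,\ell(j)}=0$ for $j=i_1,\dots,i_t$, and $E^{j,u(j)}=0$ for $j=i_{t+1},\dots,i_m$. Both $L_{t-1}$ and $L_t$ are among the hyperplanes $K_{t,h}$. Applying (4.3) to the projections onto $L_t$ from $V_t$ and from $V_{t+1}$ gives

$$\nu_t=\nu_{t+1}\quad\text{on }L_t,\qquad 1\le t<m.$$

Thus each $L_t$ carries a well-defined norm.

*Step 2: identifying the spaces $L_t$.* Choose an orthogonal map of $R_t$ which takes the hyperplane $R_t\cap L_{t-1}$ onto the hyperplane $R_t\cap L_t$. Extended by the identity on $Z_t$, it restricts to an isometry $\tau_t$ of $L_{t-1}$ onto $L_t$ which fixes $Z_t$ pointwise. Let

$$\mathcal L=\{X=(X_0,\dots,X_m):X_0\in L_0,\ X_t=\tau_tX_{t-1}\text{ for }1\le t\le m\}.$$

All the components of $X$ have the same norm, which we take as the norm of $X$. Give $\mathcal L$ an inner product preserved by its linear isometries, and put

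$$W_t=\{X\in\mathcal L:X_t\in R_t\},\qquad 1\le t\le m.$$

Then $\dim W_t=|N(i_t)|-1\ge2$.

We have $L_t=(R_t\cap L_t)\oplus Z_t$. Every orthogonal map of the first summand, extended by the identity on the second, is an isometry. The map $-I$ shows that the summands are orthogonal in the inner product of $\mathcal L$. The other maps show that on the first summand this inner product is a multiple of that of $R_t$. Hence $W_t$ is round, and

$$X\perp W_t\iff\text{row }i_t\text{ of }X_t\text{ is zero};\qquad\text{in that case }X_{t-1}=X_t. \tag{4.4}$$

*Step 3: joining the rows.* We claim that $\{1,\dots,m\}$ cannot be split into nonempty sets $J$ and $J'$ with $W_t\perp W_{t'}$ for all $t\in J$ and $t'\in J'$.

Suppose that it can. By (C1), after exchanging $J$ and $J'$ if necessary, there are $p<q$ with $p\in J$, $q\in J'$ and $i_q\in N(i_p)$. Put

$$B=e_{i_p}e_{i_q}^T+e_{i_q}e_{i_p}^T.$$

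For $p\le t<q$ we have $B\in L_t$. This is because each position required to vanish in $L_t$ has no index in $C$, or has both indices at most $i_t$, or has both at least $i_{t+1}$. Moreover $B\in Z_t$ for $p<t<q$. So the element $X\in\mathcal L$ with $X_p=B$ has $X_t=B$ for $p\le t<q$, and $X\perp W_t$ for $p<t<q$.

Let $Y$ be the orthogonal projection of $X$ onto $\sum_{t\in J}W_t$. Then $Y\perp W_t$ for $p<t\le q$. For $t\in J'$ this follows from the assumed splitting. For $t\in J$ it holds because both $X$ and $X-Y$ are orthogonal to $W_t$. By (4.4), $Y_p=Y_{p+1}=\dots=Y_q$, and row $i_q$ of this matrix is zero. In particular, $Y_p^{i_qi_p}=0$.

On the other hand $X-Y\perp W_p$, so row $i_p$ of $B-Y_p$ is zero, and $Y_p^{i_pi_q}=1$. This contradicts the symmetry of $Y_p$ and proves the claim.

The spaces $W_t$ can therefore be ordered so that each one after the first is not orthogonal to the sum of its predecessors. By Lemma 3.2, $W=W_1+\dots+W_m$ is round.

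*Step 4: comparing norms on the diagonal.* The quotient norm on $\mathcal L/W^\perp$ is invariant under the orthogonal group of $W$, so it is Euclidean. If $X\in W^\perp$, then (4.4) shows that all the $X_t$ are equal and have zero rows $i_1,\dots,i_m$. Hence the map $X\mapsto(X_m^{ii})_{i\in C}$ factors through $\mathcal L/W^\perp$.

For $d\in\mathbb R^C$, let $\Delta(d)$ be the diagonal matrix with entries $d$ on $C$ and zero elsewhere. It lies in $L_m$, so the map above is onto. A quotient of a Euclidean space is Euclidean, and therefore

$$|d|=\min\{\nu_m(E):E\in L_m,\ E^{ii}=d^i\text{ for }i\in C\}$$

is a Euclidean norm on $\mathbb R^C$.

Passing to the diagonal part of a principal submatrix does not increase a unitarily invariant norm. With (4.2), this gives

$$g(d)\le|d|\le\nu_m(\Delta(d))\le\gamma\,g(d).$$

Average the squares of these inequalities over all permutations and sign changes of $d$. The function $g$ is unchanged, and the quadratic form $|d|^2$ becomes $\lambda^2\|d\|_2^2$ for some $\lambda>0$. Thus $g(d)\le\lambda\|d\|_2\le\gamma g(d)$, and so $\rho_m\le\gamma$. ∎

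**Theorem 4.4:** Suppose that the pattern has a core of $m$ indices. Let $H\in\mathcal S$, and let $U$ belong to (D) or (L). Then in every unitarily invariant norm

$$\Gamma\ \ge\ \rho_m\ \ge\ \frac mn\,\rho_n,$$

while the Marwil–Toint update and the truncated updates have $\Gamma\le\rho_n$.

**Proof:** There is nothing to prove in the first inequality if $\Gamma=\infty$. Otherwise it follows from Lemmas 4.2 and 4.3. The rest is Lemmas 2.1 and 2.2. ∎

**Corollary 4.5:** In the spectral norm, the infimum of $\Gamma$ over the classes (D) and (L) is at most $\sqrt n$, and it is at least

- $\sqrt{n-4}$ for tridiagonal matrices with $n\ge5$;
- $\sqrt{n-2b-2}$ for the band $|i-j|\le b$, with $b\ge1$ and $n\ge2b+3$;
- $(p-4)^{D/2}$ for a standard stencil on a grid of $n=p^D$ points, with $p\ge5$.

**Proof:** Apply Theorem 4.4 to the cores given above, with $\rho_m=\sqrt m$. ∎

## 5. Applications of the lower bound

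Theorem 4.4 bears on both questions of Dennis and Schnabel. On band and stencil patterns, no weighting which depends continuously on $A$, and arbitrarily on $s$ and $y$, improves the growth factor of the unweighted update by more than $n/m$. Nor does carrying the iterated projections to their limit improve on one round by more than this factor. For a fixed bandwidth or stencil, $n/m$ tends to one.

The theorem also limits what a sparse analogue of DFP or BFGS can inherit. Take $H=I$ and $m\ge2$. An update which preserved (1.3) for all small $\delta$ would have $\Gamma=1$ in the spectral norm, so no update in (D) or (L) does so. For a general positive definite $H$ with condition number $\kappa$, the growth factor of $\|H^{-1/2}EH^{-1/2}\|_2$ is at least $\sqrt m/\kappa$.

The Frobenius norm is also singled out as a measure of the error. Suppose that an update in (D) or (L) never increases the error in some unitarily invariant norm. Then $\rho_m=1$, so this norm is a multiple of the Frobenius norm on all matrices of rank at most $m$. By contrast, PSB never increases the error in any unitarily invariant norm.

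So far the steps have been arbitrary. We now show that a quasi-Newton iteration can generate harmful ones. We use the setting of [1, section 5], in which one part of the Hessian is computed and the other is approximated. Let $f(x)=\frac12x^Tx+\varphi(x)$, where $\nabla^2\varphi$ is computed and $A_k$ approximates $I$. The iteration is

$$(A_k+\nabla^2\varphi(x_k))s_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+s_k,\qquad A_{k+1}=U(A_k,s_k,s_k). \tag{5.1}$$

**Theorem 5.1:** Suppose that the pattern has a core of $m\ge2$ indices and that $U$ belongs to (L). Let $1/\sqrt m<\delta<1$ and $0<\eta<1$. Then there are $A_0\in\mathcal S$ with $\|A_0-I\|_2<\delta$, a point $x_0$, and a $C^\infty$ function $\varphi$, vanishing near $0$ and satisfying $\|\nabla^2\varphi\|_2\le\eta$ everywhere, such that after finitely many iterations the linear system in (5.1) has no solution.

**Proof:** Let $0<\theta\le1/10$. By Lemma 4.3, some chain multiplies the spectral norm of some $E_0\in V_t$ by more than $1/\delta$. By Lemmas 4.1 and 4.2, so does a finite sequence of updates $E_{j+1}=\Phi_{v_j}(E_j)$, where the $v_j$ are unit vectors with $\|v_j-e_o\|_2\le\theta$.

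Let $k\ge1$ be the first index at which $\|E_j\|_2$ is largest. Multiplying $E_0$ by a real scalar, we may assume that $\|E_k\|_2=1$ and that $E_kw=-w$ for a unit vector $w$. Then $\|E_0\|_2<\delta$, the matrices $A_j=I+E_j$ are positive definite for $j<k$, and $A_kw=0$. Since $E_0e_o=0$ and $E_jv_{j-1}=0$ for $j\ge1$, we have $\|E_jv_j\|_2\le2\theta$ for $j<k$.

Put $x_k=\theta^kw$, and for $j=k-1,\dots,0$ put

$$s_j=\theta^jv_j,\qquad x_j=x_{j+1}-s_j,\qquad r_j=-x_{j+1}-E_js_j.$$

Then $\frac89\theta^j\le\|x_j\|_2\le\frac{10}9\theta^j$ and $\|r_j\|_2\le4\theta^{j+1}$. The closed balls of radius $\theta^j/4$ about the $x_j$, $j<k$, are disjoint and contain neither $0$ nor $x_k$.

Fix a smooth function $\chi$ which equals one near $0$ and is supported in the ball of radius $1/4$. Define

$$\varphi(x)=\sum_{j<k}\chi\big(\theta^{-j}(x-x_j)\big)\,r_j^T(x-x_j).$$

Its Hessian is bounded by $\theta$ times a constant which depends only on $\chi$. We choose $\theta$ at the outset so that this bound is at most $\eta$.

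For $j<k$ we have $\nabla\varphi(x_j)=r_j$, $\nabla^2\varphi(x_j)=0$, and $A_js_j=-x_j-r_j$. So (5.1) generates exactly these points and matrices. At $x_k$ the system reads $A_ks=-\theta^kw$. It has no solution, because $w$ is orthogonal to the range of $A_k$. ∎

Rescaling the construction puts $x_0$ as near the minimizer as we like, with $\varphi$ rescaled accordingly. The same points can also be read as a run on $\frac12x^Tx$ itself, in which each linear system is solved with an arbitrarily small relative residual and $A_k$ becomes singular.

For comparison, suppose that $\|A_k-I\|_2\le\beta$ for all $k$, with $2\beta+3\eta<1$. For any $\varphi$ as in the theorem, (5.1) then gives the linear convergence

$$\|x_{k+1}\|_2\le\frac{\beta+2\eta}{1-\beta-\eta}\,\|x_k\|_2.$$

On a tridiagonal pattern with initial error $\delta$, the proof of Lemma 2.1 supplies $\beta=\delta$ for PSB, $\beta=\sqrt3\,\delta$ for Schubert's update, and $\beta=\sqrt n\,\delta$ for the Marwil–Toint update. So on these problems, with $\eta$ small, either structure alone tolerates an initial error of fixed size. With both imposed, the best tolerance in class (L) is of exact order $n^{-1/2}$.

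There are ways to avoid the bound, each of which gives up a hypothesis.

- **Remember more than $A$.** On a quadratic, choose $A_k\in\mathcal S$ nearest to $A_0$ in the spectral norm among the matrices which satisfy all past secant equations. Since $H$ is one of them, the error at most doubles.
- **Observe more than $y$.** In the partitioned methods of Griewank and Toint [5], each element function has its own secant pair. Suppose that each element matrix starts with spectral error at most $\delta$ and is updated by PSB, and that each variable occurs in at most $q$ elements. For quadratic elements the total error never exceeds $q\delta$.
- **Restrict the steps.** The steps of Lemma 4.1 are badly scaled, and a bound for all of class (D) must use such steps. Suppose that $|s^j/s^i|\le\omega$ whenever $j\in N(i)$, and that each row has at most $q$ entries. The secant update which alters only the diagonal has $E_+^{ii}=-\sum_{j\ne i}E^{ij}s^j/s^i$, so its growth in the spectral norm is at most $2+\omega\sqrt q$.

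Our argument gives no estimate of the number of steps needed to produce the growth, and it does not show that the growth occurs along exact quasi-Newton steps on a pure quadratic. It also says little about patterns without a large core, such as block tridiagonal matrices with full blocks. Whether a bound of order $\sqrt n$ holds in the classes (D) and (L) for every connected pattern other than the dense one remains open.

## References

[1] J.E. Dennis Jr. and R.B. Schnabel. (1979) "Least change secant updates for quasi-Newton methods", SIAM Review 21, 443-459. Also Cornell Computer Science Report TR78-344.

[2] J.E. Dennis Jr. and H.F. Walker. (1981) "Convergence theorems for least-change secant update methods", SIAM J. Numer. Anal. 18, 949-987.

[3] R. Fletcher. (1970) "A new approach to variable metric algorithms", Comput. J. 13, 317-322.

[4] R. Fletcher. (1995) "An optimal positive definite update for sparse Hessian matrices", SIAM J. Optim. 5, 192-218.

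[5] A. Griewank and Ph.L. Toint. (1982) "Partitioned variable metric updates for large structured optimization problems", Numer. Math. 39, 119-137.

[6] S. Ivanov, D. Mamaev and A. Nordskova. (2023) "Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem", arXiv:2311.12231.

[7] S. Kakutani. (1939) "Some characterizations of Euclidean space", Japan. J. Math. 16, 93-97.

[8] E.S. Marwil. (1978) "Exploiting sparsity in Newton-like methods", Ph.D. Thesis, Cornell University.

[9] L. Montejano. (2020) "Convex bodies with affinely equivalent projections and affine bodies of revolution", arXiv:2005.02290.

[10] M.J.D. Powell. (1970) "A new algorithm for unconstrained optimization", in Nonlinear Programming, edited by J.B. Rosen, O.L. Mangasarian and K. Ritter, Academic Press, New York.

[11] A. Rodomanov and Yu. Nesterov. (2020) "Rates of superlinear convergence for classical quasi-Newton methods", arXiv:2003.09174.

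[12] G.-C. Rota and G. Strang. (1960) "A note on the joint spectral radius", Indag. Math. 22, 379-381.

[13] L.K. Schubert. (1970) "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian", Math. Comp. 24, 27-30.

[14] A. Skorik and M. Zaidenberg. (1997) "On isometric reflexions in Banach spaces", Mat. Fiz. Anal. Geom. 4, 202-247.

[15] D.C. Sorensen. (1981) "An example concerning quasi-Newton estimation of a sparse Hessian", SIGNUM Newsletter 16, No. 2, 8-10.

[16] T. Steihaug. (1983) "Local and superlinear convergence for truncated iterated projections methods", Math. Prog. 27, 176-190.

[17] T. Steihaug. (1984) "On the sparse and symmetric least-change secant update", Math. Comp. 42, 521-533.

[18] Ph.L. Toint. (1977) "On sparse and symmetric matrix updating subject to a linear equation", Math. Comp. 31, 954-961.

[19] Ph.L. Toint. (1981) "A note about sparsity exploiting quasi-Newton updates", Math. Prog. 21, 172-181.

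[20] Ph.L. Toint. (1981) "A sparse quasi-Newton update derived variationally with a nondiagonally weighted Frobenius norm", Math. Comp. 37, 425-433.

[21] B. Zawalski. (2023) "On star-convex bodies with rotationally invariant sections", arXiv:2304.07074.
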